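\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[2]

\newcommand{\E}{\mathbb E}\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}
\newcommand{\ind}{\mathbf1}
\newcommand{\op}{o_p}\newcommand{\Op}{O_p}
\newcommand{\ee}{\mathrm e}\newcommand{\ii}{\mathrm i}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tree}{\mathcal T}
\DeclareMathOperator{\sg}{sg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\title{An Arithmetic Bias in Two-Way Fixed-Effects\\ Panel Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper derives the limiting distribution of the grand intercept in quantile regression with individual and
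time effects, when the numbers $N$ of individuals and $T$ of periods are of the same order and individuals are
heterogeneous. The estimator is asymptotically normal at rate $\sqrt{NT}$, but its bias is not of the usual form
$B/T+D/N$. A third term, of the same order as the standard error, arises because the fit in effect rounds the
quantile level to all the grids of mesh $1/|kT-lN|$, $k,l=0,1,2,\ldots$, with explicit weights given by a critical
branching process. In a square panel with iid errors, the averaged quantile process therefore converges locally to
a deterministic pure-jump function with a jump at every rational number. We also obtain the width of the set of
minimising intercepts, show that the split-panel jackknife can fail, and give a feasible correction with valid
inference. The proof compares the cells with zero residual to a random spanning tree and finds their dual values
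by a congruence.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fixed-effects estimators of nonlinear panel models are biased, and a large literature has found that the leading
bias has a simple form. It is $B/T$ with individual effects \citep{hn}, and $B/T+D/N$ with individual and time
effects \citep{fvw}, both for common parameters and for averages over the effects. The split-panel jackknife of
\citet{dj} exploits this form. For the fixed-effects quantile regression (QR) of \citet{koenker}, the first
distributional results required $N/T\to0$ \citep{kato,ggv} or a smoothed criterion \citep{gk}. Recently,
\citet{cw} and \citet{ahw} derived the bias $B/T$ of the unsmoothed slope estimator. \citet{cgww}, henceforth
CGWW, derived its bias $B/T+D/N$ in the two-way model.

Slopes do not determine the level of a conditional quantile. The average conditional quantile at a given value of
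the regressors also involves the grand intercept, which is the mean of the fixed effects. CGWW show that the fitted
effects converge uniformly at rate $\min(N,T)^{-1/3}$, and they note that a $\sqrt{NT}$ law for the grand
intercept lies beyond their analysis.

There is a reason to expect the intercept to behave differently. A sample $\tau$-quantile of $M$ observations does
not move while $\tau$ stays between two multiples of $1/M$. It thus rounds $\tau$ to a grid, with an error of order
$1/M$. In a panel with $N\asymp T$, an error of order $1/T$ is as large as the standard error. But in a two-way fit
there is no evident sample size: it might be $T$, $N$ or $NT$, and one might expect the joint fitting of two sets
of effects and continuous regressors to remove the rounding altogether. To what grid, if any, does two-way QR round
its quantile level?

This paper answers the question under the assumptions of CGWW. The fit rounds $\tau$ simultaneously to the grids
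of all the sample sizes
\[
M_{kl}=|kT-lN|,\qquad k,l=0,1,2,\ldots,
\]
with explicit weights that sum to one. Theorem~\ref{thm:main} gives the resulting Bahadur representation and
normal limit. We call the rounding term the arithmetic bias, because it depends on the fractional parts of $N\tau$
and $T\tau$.

The result has three consequences. First, at every rational $\tau$ the minimising intercepts fill an interval
whose length is of the order of the standard error. At the median of a square table of even order with iid errors,
the length is asymptotically about $1.7$ standard errors. Second, the averaged quantile process is not locally
linear. In a square panel it converges, on the scale $1/N$, to a deterministic function that increases only by
jumps and jumps at every rational (Theorem~\ref{thm:stair}). Third, bias correction must change. A correction
built from the numbers of negative and zero residuals is valid for bounded weighted averages of the individual
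effects (Theorem~\ref{thm:feasible}), whereas the split-panel jackknife can leave a bias of more than one standard
error (Theorem~\ref{thm:spj}).

Lattice effects in QR have been seen before in simpler settings. \citet{fgw} find a discontinuous second-order bias
in fixed dimension, where it is negligible relative to the standard error. Their correction uses sample moments at
the fitted value, and ours follows that idea. In one-way panels, the fractional part of $T\tau$ appears in the exact
score formulas of \citet{cw} and \citet{ahw}, and it reaches the slope bias only at order $T^{-2}$. There, each
effect is a sample quantile given the slope, so a single grid occurs. Averaged regression quantiles in fixed
dimension are studied by \citet{bk} and \citet{jps}. We know of no earlier limit law for the two-way grand
intercept.

The proof rests on the classical representation of a two-way absolute-deviations fit as a transportation problem
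\citep{af}, whose bases are spanning trees. We show that the law of the optimal tree is dominated, up to a
subexponential factor, by that of a weighted uniform spanning tree. The starting point is the density formula of
\citet{kb}, which \citet{portnoy} analyses in fixed dimension; \citet{knight} gives the limit law of the basis in
that case. Our local probability bound uses tilting and Fourier inversion, as in the enumeration of binary matrices
with given margins \citep{cm,bh}. Uniform spanning trees also occur as optimal bases of the random assignment
problem \citep{bf}, and conjecturally in its Euclidean version \citep{css}. The description of their small subtrees
by a Poisson branching process goes back to \citet{grimmett} and \citet{aldous}.

Section~\ref{sec:model} sets out the model, Section~\ref{sec:main} gives the limit theory, and
Section~\ref{sec:bc} treats bias correction. Appendix~\ref{app:main} proves Theorem~\ref{thm:main},
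Appendix~\ref{app:aux} contains three self-contained auxiliary lemmas, and Appendix~\ref{app:rest} gives the
remaining proofs. The study is theoretical, and we report no simulations.

\subsection*{Notation}

Put $n=\sqrt{NT}$, $d=N+T-1$ and $\kappa_N=N/T$. A cell $e=(i,t)$ is also viewed as an edge of the complete
bipartite graph whose vertices are the individuals and the periods. A \emph{line} is the set of cells of one
individual or of one period. A quantity indexed by individuals is extended to cells by $a_e=a_i$. Arrays are
vectors in $\R^{NT}$, with norms $\norm\cdot_1$, $\norm\cdot_2$ and $\norm\cdot_\infty$ and elementwise product
$\odot$. Their individual, period and overall means are $\bar v_{i\cdot}$, $\bar v_{\cdot t}$ and
$\bar v_{\cdot\cdot}$. The letters $c$ and $C$ stand for positive constants that do not depend on $N$ or $T$.

\section{Model, estimator, and assumptions}\label{sec:model}

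\subsection{Model and estimator}

Fix $\tau\in(0,1)$. The model is
\begin{equation}\label{eq:model}
y_{it}=\alpha_{i0}+\gamma_{t0}+x_{it}'\beta_0+\varepsilon_{it},\qquad \sum_t\gamma_{t0}=0,
\end{equation}
where the effects are deterministic, $x_{it}\in\R^p$ with $p\ge0$ fixed, and $\varepsilon_{it}$ has conditional
$\tau$-quantile zero. The grand intercept is the functional $\theta=N^{-1}\sum_i\alpha_i$, with true value
$\theta_0$. The fit at level $\tau'$ minimises
\begin{equation}\label{eq:est}
\sum_{i,t}\rho_{\tau'}(y_{it}-\alpha_i-\gamma_t-x_{it}'\beta)\quad\text{subject to}\quad\sum_t\gamma_t=0,
\end{equation}
where $\rho_{\tau'}(u)=u\{\tau'-\ind(u\le0)\}$. The main case is $\tau'=\tau$. Write
$\psi_{it}=\tau-\ind(\varepsilon_{it}\le0)$.

\emph{Selection rule.} The choice among minimisers matters for the intercept. A \emph{lexicographic rule} is a
deterministic finite list $L_1,L_2,\ldots$ of linear functionals that together determine $(\alpha,\gamma,\beta)$.
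It keeps the minimisers with the largest $L_1$, then among these the ones with the largest $L_2$, and so on. A rule
is \emph{upper} if $L_1=\theta$ and \emph{lower} if $L_1=-\theta$. We mark the corresponding estimates by $+$ and
$-$. Thus $[\widehat\theta^-,\widehat\theta^+]$ is the set of all minimising grand intercepts. The design has full
rank with probability tending to one, and the estimates may be defined arbitrarily otherwise.

\subsection{Assumptions}

The following are the conditions of CGWW. The laws may depend on $N$.

\begin{enumerate}[label=\textbf{A\arabic*.},leftmargin=*]
\item \textbf{Sampling.} The pairs $(x_{it},\varepsilon_{it})$ are independent across cells. Their law depends only
on $i$, and $\E_i$ denotes expectation under it.
\item \textbf{Densities.} Given $x$, the error of individual $i$ has a distribution function $F_i(\cdot\mid x)$
with $F_i(0\mid x)=\tau$ and a density $f_i(\cdot\mid x)$ with $f_i(0\mid x)\ge c_0>0$. On a fixed interval
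$[-r_0,r_0]$ the densities are differentiable, $|f_i|+|f_i'|\le C_0$, and the $f_i'$ have a common modulus of
continuity $\omega_0$.
\item \textbf{Regressors.} $\norm{x_{it}}\le K$. Put
\[
a_i=\E_if_i(0\mid x),\quad \dot a_i=\E_if_i'(0\mid x),\quad
\mu_i=\E_i[f_i(0\mid x)x]/a_i,\quad z_{it}=x_{it}-\mu_i .
\]
The averages $H_N=N^{-1}\sum_i\E_i[f_i(0\mid x)zz']$ and $N^{-1}\sum_i\E_i[zz']$ have nonsingular limits, and
$\bar a_N=N^{-1}\sum_ia_i$ converges.
\item \textbf{Rates.} $N,T\to\infty$ and $\kappa_N\to\kappa\in(0,\infty)$.
\end{enumerate}

Under A1--A4, Theorem~1 of CGWW states that the slope of every measurable minimiser at level $\tau$ satisfies
\begin{equation}\label{eq:slope}
\widehat\beta-\beta_0=H_N^{-1}\frac1{NT}\sum_{i,t}z_{it}\psi_{it}+\frac{B_N}T+\frac{D_N}N+\op(n^{-1}),
\end{equation}
where, with $c_i=\E_i[f_i'(0\mid x)z]$,
\[
B_N=-\frac{\tau(1-\tau)}{2N}H_N^{-1}\sum_i\frac{c_i}{a_i^2},\qquad
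D_N=-\frac{\tau(1-\tau)}{2N}H_N^{-1}\sum_i\frac{c_i}{\bar a_N^2}.
\]
When $p=0$, all terms that involve regressors are omitted.

\section{Main asymptotic results}\label{sec:main}

Let $\varsigma_N=N^{-1}\sum_i1/a_i$ be the average sparsity, and put $\bar\mu_N=N^{-1}\sum_i\mu_i$ and
$\lambda_i=a_i/(\kappa_N\bar a_N)$. Let $\Lambda_k$ be the sum of $k$ independent uniform draws from
$\lambda_1,\ldots,\lambda_N$. For integers $k,l\ge0$ with $k+l\ge1$, and with $0^0=1$, define
\begin{equation}\label{eq:weights}
\nu_{kl}=\frac{\kappa_N^k\,l^{k-1}\ee^{-\kappa_Nl}}{k!\,l!}\,\E\bigl[\Lambda_k^{l-1}\ee^{-\Lambda_k}\bigr],
\qquad
\pi_{kl}=\frac{(k-\kappa_Nl)^2\,\nu_{kl}}{\kappa_N^2\,\bar a_N\,\varsigma_N}.
\end{equation}
Lemma~\ref{lem:branch} shows that $\sum_{k,l}\pi_{kl}=1$. Note that $\pi_{kl}=0$ when $M_{kl}=|kT-lN|=0$, and such
pairs are left out of all sums weighted by $\pi_{kl}$. The upper and lower \emph{rounded levels} are
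\begin{equation}\label{eq:round}
R^+(\tau')=\sum_{k,l}\pi_{kl}\frac{\lfloor\tau'M_{kl}\rfloor+\frac12}{M_{kl}},\qquad
R^-(\tau')=\sum_{k,l}\pi_{kl}\frac{\lceil\tau'M_{kl}\rceil-\frac12}{M_{kl}}.
\end{equation}
Each term moves $\tau'$ to the midpoint of its cell in the grid of mesh $1/M_{kl}$. The two versions differ only at
grid points. By Lemma~\ref{lem:branch},
$|R^\pm(\tau')-\tau'|\le\frac12\sum\pi_{kl}/M_{kl}=O(n^{-1})$. Finally, put
\begin{gather*}
B_N^\theta=\frac1N\sum_i\left\{\frac{1-2\tau}{2a_i}-\frac{\tau(1-\tau)\dot a_i}{2a_i^3}\right\},\qquad
D_N^\theta=\frac{1-2\tau}{2\bar a_N}-\frac{\tau(1-\tau)}{2\bar a_N^2}\,\frac1N\sum_i\frac{\dot a_i}{a_i},\\
\Sigma_N=\frac{\tau(1-\tau)}N\sum_i\E_i\bigl(a_i^{-1}-\bar\mu_N'H_N^{-1}z\bigr)^2 .
\end{gather*}

\begin{theorem}\label{thm:main}
Assume A1--A4. For every deterministic sequence of levels $\tau'=\tau+O(n^{-1})$,
\begin{equation}\label{eq:main}
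\widehat\theta^\pm-\theta_0+\bar\mu_N'(\widehat\beta^\pm-\beta_0)
=\frac1{NT}\sum_{i,t}\frac{\psi_{it}}{a_i}+\frac{B_N^\theta}T+\frac{D_N^\theta}N
+\varsigma_N\{R^\pm(\tau')-\tau\}+\op(n^{-1}).
\end{equation}
Consequently, at $\tau'=\tau$,
\begin{equation}\label{eq:clt}
\sqrt{\frac{NT}{\Sigma_N}}\left(\widehat\theta^\pm-\theta_0-\frac{B_N^\theta-\bar\mu_N'B_N}T
-\frac{D_N^\theta-\bar\mu_N'D_N}N-\varsigma_N\{R^\pm(\tau)-\tau\}\right)\Rightarrow\mathcal N(0,1),
\end{equation}
and
\begin{equation}\label{eq:width}
\widehat\theta^+-\widehat\theta^-=\varsigma_N\sum_{k,l:\ \tau M_{kl}\in\Z}\frac{\pi_{kl}}{M_{kl}}+\op(n^{-1}).
\end{equation}
\end{theorem}

The proof has three steps. First, an exact orthogonality identity for the Bahadur remainder reduces the problem to
a weighted sum of the dual values at the $d+p$ cells with zero residual (Lemma~\ref{lem:expand}). Second, these
cells consist of a spanning tree and $p$ further edges. The tree avoids, with probability tending to one, any event
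that is exponentially unlikely for the random spanning tree with edge weights $a_i$ (Lemma~\ref{lem:tree}). Third,
suppose that deleting one of these cells cuts off $k$ individuals and $l$ periods. Adding the first-order
conditions of those individuals and subtracting those of the periods determines its dual value from
$\tau'(kT-lN)$ modulo one. A law of large numbers for the sizes $(k,l)$ then yields \eqref{eq:round}
(Lemma~\ref{lem:dual}). The $p$ further edges touch a negligible share of the small subtrees, which is why
regressors do not remove the arithmetic bias.

If $\tau$ is irrational, the sum in \eqref{eq:width} is empty, and \eqref{eq:clt} holds for every measurable
minimiser. If $\tau$ is rational with denominator $q$, the pairs $(q,2q)$ and $(2q,q)$ show that the sum is of exact
order $n^{-1}$. The selection rule then affects the limit law.

\begin{remark}[The least-squares rule]\label{rem:ls}
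CGWW suggest choosing the minimiser with the least sum of squared residuals. If the errors have uniformly bounded
variances and a common fixed mean $m\ne0$, the grand intercept of that rule is $\widehat\theta^++\op(n^{-1})$ for
$m>0$ and $\widehat\theta^-+\op(n^{-1})$ for $m<0$; see Appendix~\ref{app:rest}. For other rules at rational levels
we claim only the bounds $\widehat\theta^\pm$.
\end{remark}

Since the weights $\pi_{kl}$ sum to one, $R^\pm$ has no part that varies smoothly with the level. This is visible
in the averaged regression quantile
$\widehat Q(\tau')=\widehat\theta^+(\tau')+\bar x_{\cdot\cdot}'\widehat\beta^+(\tau')$, the mean of the fitted
values.

\begin{theorem}[Local shape of the quantile process]\label{thm:stair}
Assume A1--A4 and $\mu_i=\E_ix$ for all $i$, as holds if $p=0$ or if errors and regressors are independent. Then,
for every fixed $C$,
\[
\sup_{|\tau'-\tau|\le C/n}\bigl|\widehat Q(\tau')-\widehat Q(\tau)-\varsigma_N\{R^+(\tau')-R^+(\tau)\}\bigr|
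=\op(n^{-1}).
\]
In particular, if $N=T$, $a_i=a$ for all $i$, and $\tau_N=\lfloor N\tau\rfloor/N$, then
\begin{equation}\label{eq:Gamma}
aN\bigl\{\widehat Q(\tau_N+s/N)-\widehat Q(\tau_N)\bigr\}\to_p
\Gamma(s):=\sum_{k\ne l}\frac{k^{l-1}l^{k-1}}{k!\,l!}\,\ee^{-k-l}\,|k-l|\,\bigl\lfloor|k-l|s\bigr\rfloor,
\end{equation}
uniformly for $s$ in bounded sets. The function $\Gamma$ is strictly increasing, satisfies
$\Gamma(s+1)=\Gamma(s)+1$, and increases only by jumps. It jumps at every rational and is continuous at every
irrational.
\end{theorem}

For the sample quantiles of $NT$ iid observations, the limit in \eqref{eq:Gamma} would be the line $s$. The
difference $\Gamma(s)-s$ is, up to a constant, a series of sawtooth functions of the type studied by
\citet{davenport}. It depends neither on $\tau$ nor on the error law.

To see the magnitudes, take $N=T$, $p=0$ and iid errors. The standard error of the intercept is
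$\sqrt{\tau(1-\tau)}/(aN)$. The jump of $\Gamma$ at an integer is
\[
\Gamma_*=\sum_{k\ne l}\frac{k^{l-1}l^{k-1}}{k!\,l!}\,\ee^{-k-l}\,|k-l|\in(2/\ee,1),
\]
and numerical summation gives $\Gamma_*\approx0.87$. When $N\tau$ is an integer,
$aN(\widehat\theta^+-\widehat\theta^-)\to_p\Gamma_*$. This is about $1.7$ standard errors at $\tau=0.5$ and $2.9$
at $\tau=0.1$. At the median with $N$ odd, only even $k-l$ contribute, and the limit is about $0.04$. It is positive
even though every individual and every period has a unique sample median. For irrational $\tau$, the arithmetic
bias is $\{\Gamma(s)-s+\Gamma_*/2\}/(aN)$ with $s$ the fractional part of $N\tau$. Its numerator has limit points
$\pm\Gamma_*/2$, so $N(\widehat\theta^\pm-\theta_0)$ has no limiting distribution without the centring in
\eqref{eq:clt}.

\section{Bias correction and inference}\label{sec:bc}

\subsection{Feasible analytic bias correction}

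The arithmetic bias can be removed without evaluating the series. We treat general averages
$\theta_w=N^{-1}\sum_iw_i\alpha_{i0}$ with deterministic weights. These include the grand intercept, differences
between groups, and the coefficients in a regression of the individual effects on bounded time-invariant
characteristics. The target is the average over the individuals in the sample.

Suppose that we have estimates with
\begin{equation}\label{eq:plug}
\max_i\bigl\{|\widehat a_i-a_i|+|\widehat{\dot a}_i-\dot a_i|+\norm{\widehat\mu_i-\mu_i}\bigr\}
+\norm{\widehat H-H_N}+\norm{\widehat B-B_N}+\norm{\widehat D-D_N}\to_p0 .
\end{equation}
The kernel estimates of CGWW with their nearest-neighbour bandwidths satisfy \eqref{eq:plug} under A1--A4, by their
Theorem~2. For $\widehat{\dot a}_i$ one takes their formula for $\widehat c_i$ with $\widehat z_{it}$ replaced by
one, which is covered by Step~3 of their proof.

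Fit \eqref{eq:est} at level $\tau$ with any lexicographic rule. Let $T_i^-$ and $T_i^0$ be the numbers of negative
and zero residuals of individual $i$, let $\widehat{\bar a}=N^{-1}\sum_i\widehat a_i$, and put
\begin{equation}\label{eq:corr}
\widetilde\alpha_i=\widehat\alpha_i-\frac{T_i^-+(1-\tau)T_i^0-\tau T}{T\widehat a_i}
+\frac{\tau(1-\tau)\widehat{\dot a}_i}{2\widehat a_i}
\left(\frac1{T\widehat a_i^2}+\frac1{N\widehat{\bar a}^{\,2}}\right)
+\widehat\mu_i'\left(\frac{\widehat B}T+\frac{\widehat D}N\right).
\end{equation}
With $\widehat\mu_w=N^{-1}\sum_iw_i\widehat\mu_i$, define
\[
\widetilde\theta_w=\frac1N\sum_iw_i\widetilde\alpha_i,\qquad
\widehat\Sigma_w=\frac{\tau(1-\tau)}{NT}\sum_{i,t}
\left\{\frac{w_i}{\widehat a_i}-\widehat\mu_w'\widehat H^{-1}(x_{it}-\widehat\mu_i)\right\}^2 .
\]

\begin{theorem}\label{thm:feasible}
Assume A1--A4 and \eqref{eq:plug}. If $\max_i|w_i|\le C$ and $N^{-1}\sum_iw_i^2\ge c$, then
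\[
\sqrt{NT/\widehat\Sigma_w}\,(\widetilde\theta_w-\theta_w)\Rightarrow\mathcal N(0,1).
\]
\end{theorem}

No condition on the fractional parts of $N\tau$ and $T\tau$ is needed.

\subsection{Failure of the split-panel jackknife}

The two-way jackknife is $\widehat\theta_{\mathrm{SPJ}}=3\widehat\theta-\bar\theta_T-\bar\theta_N$. Here
$\bar\theta_T$ averages the grand intercepts fitted to two halves of the periods, and $\bar\theta_N$ does the same
for two halves of the individuals. CGWW prove that this construction is valid for the slope. For the intercept it
is not, because the half panels round $\tau$ to different grids. In the following example the full-panel estimate
has no arithmetic bias, and the jackknife creates one.

\begin{theorem}\label{thm:spj}
Let $p=0$ and $\tau=1/4$, and let the errors be iid with a fixed law that satisfies A2 and has density $a$ at zero.
Let $N=T\to\infty$ with $N\equiv2\pmod 8$, and let each of the five fits report the midpoint
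$(\widehat\theta^++\widehat\theta^-)/2$. Then
\[
aN(\widehat\theta_{\mathrm{SPJ}}-\theta_0)\Rightarrow\mathcal N(-b_*,\,3/16)
\]
for an absolute constant $b_*>0.47$. The nominal 95 per cent interval with the correct asymptotic variance has
limiting coverage below 81 per cent.
\end{theorem}

\subsection{Computation}

A lexicographic minimiser can be computed by successive linear programmes. By Lemma~\ref{lem:lex} it is also the
solution of a single programme with a sufficiently small linear term added to the objective. It is a vertex, and
almost surely it has exactly $d+p$ zero residuals. Theorem~\ref{thm:feasible} concerns such a solution. An
interior-point algorithm may return a point inside the optimal face, and we do not claim validity of the counts in
\eqref{eq:corr} there.

\appendix
\bigskip
\noindent{\Large\textbf{Appendix}}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

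Assume A1--A4. Fix a lexicographic rule and a deterministic level $\tau'=\tau+O(n^{-1})$. By equivariance we may
take the true parameters to be zero, so that $y=\varepsilon$.

Let $G$ be the $NT\times d$ matrix of dummies for the individuals and the first $T-1$ periods. Let $X$ be the
regressor matrix and $Z=[G\ X]$, with rows $G_e'$ and $Z_e'$. We reparameterise linearly by $\vartheta=(\zeta,b)$,
with fitted array $Z\vartheta=G\zeta+Xb$. Then $\theta$ is the overall mean of $G\zeta$. Write the selected fit as
\[
\widehat u=\widehat v+X\widehat b,\qquad \widehat v_{it}=r_i+s_t,\qquad\sum_ts_t=0,
\]
so that $r_i=\widehat\alpha_i-\alpha_{i0}$. Recall that a set of rows of $G$ is linearly independent if and only if
the cells form a forest, and that $\det G_\tree=\pm1$ for a spanning tree $\tree$.

Let $\Pi_0$ and $\Pi$ be the orthogonal projections onto the ranges of $G$ and $Z$. Thus
$(\Pi_0v)_{it}=\bar v_{i\cdot}+\bar v_{\cdot t}-\bar v_{\cdot\cdot}$. The matrix $\widetilde X=(I-\Pi_0)X$ has
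bounded rows. For small $c$, the event $\mathcal X=\{\lambda_{\min}(\widetilde X'\widetilde X)\ge cn^2\}$ has
probability tending to one (CGWW, Appendix~B.4). If $u=G\zeta+Xb$, then
$b=(\widetilde X'\widetilde X)^{-1}\widetilde X'u$. Hence, on $\mathcal X$,
\begin{equation}\label{eq:design}
\max_e\Pi_{ee}\le C/n,\qquad \norm b\le C\norm u_1/n^2\le C\norm u_2/n .
\end{equation}

On $\mathcal X$ we apply Lemma~\ref{lem:lex} given $X$. Almost surely, the set $\widehat h$ of cells with zero
residual has $d+p$ elements and $Z_{\widehat h}$ is invertible. In particular, $\widehat h$ contains a spanning tree.
Put $L^\epsilon=\sum_j\epsilon^jL_j$, viewed as a vector. For all small $\epsilon>0$ there is an array
$\phi^\epsilon$ with entries in $[0,1]$, equal to one at negative residuals and zero at positive residuals, such that
\begin{equation}\label{eq:kkt}
Z'(\phi^\epsilon-\tau'\ind)=L^\epsilon .
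\end{equation}
Since $Z_{\widehat h}$ is invertible, $\phi^\epsilon$ has a limit $\phi$ as $\epsilon\downarrow0$, and
$Z'(\phi-\tau'\ind)=0$. We call the $\phi_e$ the dual values. Their mean over every line is $\tau'$.

\subsection{Localisation and an expansion in the dual values}

\begin{lemma}\label{lem:local}
There is a constant $C_1$ such that, with $\delta=C_1n^{-1/6}$, the event
\[
\mathcal E=\mathcal X\cap\bigl\{\norm{\widehat v}_\infty+\norm{\widehat b}\le\delta\bigr\}
\cap\bigl\{\text{every line contains at most $\delta n$ cells of }\widehat h\bigr\}
\]
has probability tending to one.
\end{lemma}

\begin{proof}
The argument adapts Lemma~1 of CGWW. Condition on $X$ in $\mathcal X$, write $F_e=F_i(\cdot\mid x_e)$, and put
$D(u)=\sum_e\{\rho_{\tau'}(\varepsilon_e-u_e)-\rho_{\tau'}(\varepsilon_e)\}$ for $u$ in the range of $Z$. Then
$\E D(u)=\sum_e\int_0^{u_e}\{F_e(s)-\tau'\}\,ds$. By A2, $|F_e(s)-\tau|\ge c\min(|s|,1)$. Jensen's inequality
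therefore gives $\E D(u)\ge cn^{4/3}-Cn^{2/3}$ when $\norm u_1=n^{5/3}$. Let $\sigma$ be an array of Rademacher
signs. Symmetrisation, contraction \citep[Theorem~4.12]{lt} and \eqref{eq:design} give
\[
\E\sup_{\norm u_1\le n^{5/3}}|D(u)-\E D(u)|\le Cn^{5/3}\,\E\norm{\Pi\sigma}_\infty\le Cn^{7/6}\sqrt{\log n}.
\]
By convexity, $\norm{\widehat u}_1\le n^{5/3}$ with probability tending to one. On that event
$\norm{\widehat b}\le Cn^{-1/3}$ and $\sum_i|r_i|+\sum_t|s_t|\le Cn^{2/3}$. Hence at most $Cn^{5/6}$ of the
$|r_i|$ and $|s_t|$ exceed $n^{-1/6}$.

At most a fraction $\tau'$ of the residuals of individual $i$ are negative. It follows that
\[
T^{-1}\#\{t:\varepsilon_{it}\le r_i-2n^{-1/6}\}\le\tau+Cn^{-1/6}.
\]
For a large constant $C'$, Hoeffding's inequality and a union bound show that, with probability tending to one,
$T^{-1}\#\{t:\varepsilon_{it}\le C'n^{-1/6}\}$ exceeds the right side for every $i$. Thus
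$r_i\le(C'+2)n^{-1/6}$. Counting positive residuals bounds $-r_i$, and the same argument along periods bounds
$|s_t|$. A zero residual now requires $|\varepsilon_e|\le Cn^{-1/6}$. By Hoeffding's inequality again, with
probability tending to one no line has more than $Cn^{5/6}$ such cells.
\end{proof}

We use the last part of $\mathcal E$ through the following bound. Suppose that $h$ has at most $\delta n$ cells in
each line. For every real or complex array $v_{it}=r_i'+s_t'$, normalised by $\sum_ts_t'=0$,
\begin{equation}\label{eq:sparse}
\sum_{e\in h}|v_e|^2\le2\delta n\Bigl(\sum_i|r_i'|^2+\sum_t|s_t'|^2\Bigr)\le C\delta\norm v_2^2 .
\end{equation}
By \eqref{eq:design}, on $\mathcal X$ the bound $\sum_{e\in h}u_e^2\le C\delta\norm u_2^2$ extends to all $u$ in the
range of $Z$.

\begin{lemma}\label{lem:expand}
For bounded deterministic weights $w_i$, put $g_i=w_i/a_i$. Then
\begin{align*}
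\frac1N\sum_iw_i(r_i+\mu_i'\widehat b)={}&\frac1{NT}\sum_eg_e(\psi_e+\tau'-\tau)
+\frac1{NT}\sum_{e\in\widehat h}g_e(1-\tau-\phi_e)\\
&-\frac{\tau(1-\tau)}{2N}\sum_ig_i\dot a_i\left(\frac1{Ta_i^2}+\frac1{N\bar a_N^2}\right)+\op(n^{-1}).
\end{align*}
\end{lemma}

\begin{proof}
On $\mathcal X$, let $\eta_e$ be the variables of Lemma~\ref{lem:orth}, applied given $X$. Set $\eta=0$ otherwise.
On $\mathcal X$ their definition can be rewritten as
\begin{equation}\label{eq:ident}
F_e(\widehat u_e)-\tau=\psi_e+\eta_e+(\phi_e-\tau')+(\tau'-\tau)
+\ind(e\in\widehat h)\{1-F_e(\widehat u_e)-\phi_e\}.
\end{equation}
Always $|\eta_e|\le2$, and on $\mathcal E$ we have $|\eta_e|\le C\delta$ unless $|\varepsilon_e|\le C\delta$. Hence
$\max_e\E\eta_e^2\to0$. Since $\E[\eta_e\eta_{e'}\mid X]=0$ for $e\ne e'$,
\begin{equation}\label{eq:eta}
\E\Bigl(\sum_eg_e\eta_e\Bigr)^2=o(n^2),\qquad \E\norm{\Pi\eta}_2^2=\E\sum_e\Pi_{ee}\eta_e^2=o(n).
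\end{equation}

\emph{Step 1: first-order approximation.} Write $f_e=f_i(0\mid x_e)$ and $\dot f_e=f_i'(0\mid x_e)$. Apply $\Pi$ to
\eqref{eq:ident}. The third term on the right vanishes and the fourth has norm $O(1)$. The last is bounded and
supported on $\widehat h$, so on $\mathcal E$ its projection has squared norm at most $C\delta n$, by
\eqref{eq:sparse} and the Cauchy--Schwarz inequality. Therefore
\[
\norm{\Pi(f\odot\widehat u-\psi)}_2\le C\delta\norm{\widehat u}_2+\op(\sqrt n).
\]
Consider the weighted projection of the scores used by CGWW,
\[
\widetilde v_{it}=\bar\psi_{i\cdot}/a_i+(\bar\psi_{\cdot t}-\bar\psi_{\cdot\cdot})/\bar a_N .
\]
All line sums of $a\odot\widetilde v-\psi$ vanish. By A2 the $\psi_e$ are iid and independent of $X$, and
$\E\widetilde v_e^{\,4}\le Cn^{-2}$. Thus $\norm{\widetilde v}_2=\Op(\sqrt n)$ and
\[
\E\norm{\Pi_0(f\odot\widetilde v-\psi)}_2^2=\sum_e(\Pi_0)_{ee}\operatorname{Var}(f_e)\,\E\widetilde v_e^{\,2}=O(1).
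\]
Given $X$, the vector $(\Pi-\Pi_0)(f\odot\widetilde v-\psi)$ is the image of $\psi$ under a matrix of bounded norm
and rank at most $p$, so it is $\Op(1)$ as well. For $u$ in the range of $Z$ we have
$c_0\norm u_2^2\le u'\Pi(f\odot u)$. Taking $u=\widehat u-\widetilde v$ and using \eqref{eq:design}, we obtain
\begin{equation}\label{eq:first}
\norm{\widehat u-\widetilde v}_2=\op(\sqrt n),\qquad \widehat b=\op(n^{-1/2}),\qquad
\norm{\widehat v-\widetilde v}_2=\op(\sqrt n).
\end{equation}

\emph{Step 2: the weighted sum.} Multiply \eqref{eq:ident} by $g_e$ and sum over all cells. The third term on the
right sums to zero, and the second is $\op(n)$ by \eqref{eq:eta}. In the last, replacing $F_e(\widehat u_e)$ by
$\tau$ costs $\Op(\delta n)$. On $\mathcal E$, the left side is
\[
\sum_eg_ef_e\widehat u_e+\frac12\sum_eg_e\dot f_e\widehat u_e^{\,2}+O\{\omega_0(C\delta)\norm{\widehat u}_2^2\},
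\]
and the remainder is $\op(n)$. For the linear term, $\sum_eg_ea_e\widehat v_e=T\sum_iw_ir_i$. The array
$j=g\odot(f-a)$ has independent centred entries and is independent of $\psi$, so
\[
j'\widehat v=j'\widetilde v+(\Pi_0j)'(\widehat v-\widetilde v)=\Op(\sqrt n)+\Op(\sqrt n)\,\op(\sqrt n).
\]
Also $\sum_eg_ef_ex_e=T\sum_iw_i\mu_i+\Op(n)$. The linear term is thus
$T\sum_iw_i(r_i+\mu_i'\widehat b)+\op(n)$.

In the quadratic term, \eqref{eq:first} lets us replace $\widehat u$ by $\widetilde v$ at a cost of $\op(n)$.
Replacing $\dot f_e$ by $\dot a_e$ then gives an error with second moment $O(1)$. Finally,
\begin{align*}
\sum_eg_e\dot a_e\widetilde v_e^{\,2}
&=T\sum_i\frac{g_i\dot a_i}{a_i^2}\bar\psi_{i\cdot}^2
+\frac{\sum_ig_i\dot a_i}{\bar a_N^2}\Bigl(\sum_t\bar\psi_{\cdot t}^2-T\bar\psi_{\cdot\cdot}^2\Bigr)\\
&=\tau(1-\tau)\sum_ig_i\dot a_i\left(\frac1{a_i^2}+\frac T{N\bar a_N^2}\right)+\Op(\sqrt n)
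\end{align*}
by Chebyshev's inequality. Division by $NT$ completes the proof.
\end{proof}

\subsection{The law of the cells with zero residual}

Put $A=\sum_ia_i$. Let $I$ be a set of $k$ individuals, $J$ a set of $l$ periods, and $a_I=\sum_{i\in I}a_i$. The
matrix-tree theorem gives
\begin{equation}\label{eq:count}
\sum_{\text{spanning trees $\tree$ of }I\cup J}\ \prod_{e\in\tree}a_e=l^{k-1}a_I^{l-1}\prod_{i\in I}a_i .
\end{equation}
Indeed, after one period is deleted from the weighted Laplacian, the individual block is
$\operatorname{diag}(la_i)$, and its Schur complement $a_I(I_{l-1}-\ind\ind'/l)$ has determinant $a_I^{l-1}/l$. With
$0^0=1$, the formula also holds if exactly one of $k$ and $l$ is zero. For the whole graph it gives
\[
W:=\det\{G'\operatorname{diag}(a_e)G\}=T^{N-1}A^{T-1}\prod_ia_i,\qquad\det(G'G)=T^{N-1}N^{T-1}.
\]
Let $\mathbb Q(\tree)=W^{-1}\prod_{e\in\tree}a_e$ be the weighted uniform law on spanning trees.

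\begin{lemma}\label{lem:tree}
Uniformly over spanning trees $\tree$,
\[
\Pp(\mathcal E,\ \tree\subset\widehat h)\le\ee^{o(n)}\,\mathbb Q(\tree).
\]
\end{lemma}

\begin{proof}
At most $n^{2p}$ sets of $d+p$ cells contain $\tree$. It suffices to bound $\Pp(\mathcal E,\widehat h=h)$ for one
such set $h$ with at most $\delta n$ cells in each line. For $\vartheta=(\zeta,b)$, let
\[
Y(\vartheta)=\sum_{e\notin h}G_e\ind(\varepsilon_e<Z_e'\vartheta)\in\Z^d
\]
count the negative residuals off $h$ in each line except the last period. It depends only on the data off $h$.

\emph{Step 1: few count vectors are compatible with optimality.} Let $L_G^\epsilon$ consist of the first $d$
coordinates of $L^\epsilon$. Let $\mathcal K(\epsilon)$ be the set of $\mathsf c\in\Z^d$ for which
\begin{equation}\label{eq:K}
\mathsf c+G_h'\varphi=\tau'G'\ind+L_G^\epsilon
\end{equation}
has a solution $\varphi\in[0,1]^h$. The polytope of solutions has a vertex, and at a vertex the rows $G_e$ with
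$0<\varphi_e<1$ are linearly independent. So some solution has $\varphi_e\in\{0,1\}$ off a spanning tree
$\tree'\subset h$. There are at most $2^p\binom{d+p}p$ choices of $\tree'$ and of these values. As $G_{\tree'}$ has
an integer inverse,
\[
\varphi_{\tree'}\equiv(G_{\tree'}')^{-1}(\tau'G'\ind+L_G^\epsilon)\pmod{\Z^d}.
\]
Each coordinate on the right is a nonconstant polynomial in $\epsilon$, because the $L_j$ span. It is therefore
not an integer for small $\epsilon>0$. The congruence then determines $\varphi_{\tree'}\in[0,1]^d$, and hence
$\mathsf c$.

Let $\mathcal K$ be the deterministic set of vectors that lie in $\mathcal K(\epsilon)$ for all small $\epsilon>0$.
We have shown that $\#\mathcal K\le Cn^p$. By compactness, $\mathcal K\subset\mathcal K(0)$. By \eqref{eq:kkt},
$Y(\widehat\vartheta)\in\mathcal K$ when $\widehat h=h$.

\emph{Step 2: change of variables.} Put $\mathcal U=\{\zeta:\norm{G\zeta}_\infty\le\delta\}$. Condition on the
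regressors in $h$, with $Z_h$ invertible, and substitute $\varepsilon_h=Z_h\vartheta$. Laplace expansion along the
$p$ regressor columns gives $|\det Z_h|\le Cn^p$. For $\zeta\in\mathcal U$ and $\norm b\le\delta$, the conditional
density of $\varepsilon_h$ is at most $(1+C\delta)^{d+p}\prod_{e\in h}f_e$. Moreover,
$\E\prod_{e\in h}f_e\le C\prod_{e\in\tree}a_e$. Hence
\begin{equation}\label{eq:cov}
\Pp(\mathcal E,\widehat h=h)\le\ee^{o(n)}\Bigl(\prod_{e\in\tree}a_e\Bigr)
\max_{\mathsf c\in\mathcal K}\ \sup_{\norm b\le\delta}\int_{\mathcal U}\Pp\{Y(\zeta,b)=\mathsf c\}\,d\zeta .
\end{equation}
It remains to bound the integral by $\ee^{o(n)}/W$. Fix $\mathsf c$ and $b$.

\emph{Step 3: tilting.} Put $\sigma_\tau^2=\tau(1-\tau)$. For $\zeta\in\mathcal U$, the indicators in $Y$ are
independent, with means $q_e=\E_iF_i(G_e'\zeta+x'b\mid x)=\tau+O(\delta)$. Let $\mathsf m=\mathsf m(\zeta)=\E Y$.
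Take $\varphi$ from \eqref{eq:K} with $\epsilon=0$. Then $\mathsf c-\mathsf m=G'\omega$, where
$\omega_e=\tau'-q_e$ off $h$ and $\omega_e=\tau'-\varphi_e$ on $h$. All line means of $\omega$ are $O(\delta)$.
Hence $\mathsf t=\sigma_\tau^{-2}(G'G)^{-1}(\mathsf c-\mathsf m)$ satisfies
$\norm{G\mathsf t}_\infty=\sigma_\tau^{-2}\norm{\Pi_0\omega}_\infty\le C\delta$.

Let $\widetilde\Pp$ have density proportional to $\exp(\mathsf t'Y)$. Under $\widetilde\Pp$ the indicators are
still independent with means $\tau+O(\delta)$. For $|s|\le C\delta$,
\[
\log(1-q_e+q_e\ee^s)\le q_es+\tfrac12(1+C\delta)\sigma_\tau^2s^2 .
\]
Since $\Pp(Y=\mathsf c)=\ee^{-\mathsf t'\mathsf c}\,\E[\ee^{\mathsf t'Y}]\,\widetilde\Pp(Y=\mathsf c)$, it follows that
\begin{equation}\label{eq:tilt}
\Pp(Y=\mathsf c)\le\exp\left\{-\frac{1-C\delta}{2\sigma_\tau^2}
(\mathsf c-\mathsf m)'(G'G)^{-1}(\mathsf c-\mathsf m)\right\}\widetilde\Pp(Y=\mathsf c).
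\end{equation}

\emph{Step 4: a local bound.} We use Fourier inversion and the inequality
$|1-q+q\ee^{\ii s}|\le\exp\{-q(1-q)(1-\cos s)\}$. Let $\xi_i$ and $\xi_t'$ be independent uniform angles. A common
rotation shows that the angle of period $T$ may be taken uniform rather than zero. The array
$\ee^{\ii\xi_i}-\ee^{-\ii\xi_t'}$ is additive and has squared modulus $2\{1-\cos(\xi_i+\xi_t')\}$, so
\eqref{eq:sparse} lets us restore the cells of $h$. With $\upsilon=(1-C\delta)\sigma_\tau^2$, this gives
\[
\widetilde\Pp(Y=\mathsf c)\le\E\exp\Bigl[-\upsilon\sum_{i,t}\{1-\cos(\xi_i+\xi_t')\}\Bigr]
=\E\bigl[\ee^{-\upsilon NT(1-\varrho)}\mathcal J(\upsilon T\varrho)^N\bigr].
\]
Here $\varrho=|T^{-1}\sum_t\ee^{\ii\xi_t'}|$ and $\mathcal J(s)=\E\,\ee^{-s(1-\cos\xi_1)}$, and the equality
integrates out the $\xi_i$. The function $\mathcal J$ is decreasing, $\mathcal J(0)=1$, and
$\mathcal J(s)\sim(2\pi s)^{-1/2}$ as $s\to\infty$.

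The event $\varrho<1-\delta$ contributes at most $\ee^{-\upsilon\delta n^2}$. On its complement,
$\mathcal J(\upsilon T\varrho)\le\mathcal J\{\upsilon T(1-\delta)\}$. Next,
$\varrho=\max_sT^{-1}\sum_t\cos(\xi_t'-s)$, and restricting $s$ to $NT$ equally spaced angles lowers the maximum by
at most $\pi/(NT)$. Summing over those angles gives
$\E\,\ee^{-\upsilon NT(1-\varrho)}\le CNT\mathcal J(\upsilon N)^T$. Since $n\log n=o(\delta n^2)$, we conclude that
\begin{equation}\label{eq:llt}
\widetilde\Pp(Y=\mathsf c)\le\ee^{o(n)}(2\pi\sigma_\tau^2T)^{-N/2}(2\pi\sigma_\tau^2N)^{-T/2}
\le\ee^{o(n)}\det(2\pi\sigma_\tau^2G'G)^{-1/2}.
\end{equation}

\emph{Step 5: integration.} By \eqref{eq:tilt} and \eqref{eq:llt}, $\Pp(Y=\mathsf c)$ is at most $\ee^{o(n)}$ times
a fixed Gaussian density on $\R^d$, evaluated at $\mathsf m(\zeta)$. By A2 and \eqref{eq:sparse}, on $\mathcal U$,
\[
\frac{\partial\mathsf m}{\partial\zeta'}=\sum_{e\notin h}G_eG_e'\,\E_if_i(G_e'\zeta+x'b\mid x)
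\succeq(1-C\delta)\,G'\operatorname{diag}(a_e)G .
\]
Thus $\mathsf m$ is injective on the convex set $\mathcal U$, and its Jacobian determinant is at least
$\ee^{-o(n)}W$. Changing variables from $\zeta$ to $\mathsf m$ bounds the integral in \eqref{eq:cov} by
$\ee^{o(n)}/W$. All the bounds are uniform in $\tree$, $h$, $\mathsf c$ and $b$.
\end{proof}

\subsection{The sum of the dual values}

\begin{lemma}\label{lem:dual}
For an upper or a lower rule, with the corresponding sign,
\[
\sum_{e\in\widehat h}\frac1{a_e}=N\varsigma_N+\frac T{\bar a_N}+\op(n),\qquad
\sum_{e\in\widehat h}\frac{\frac12-\phi_e}{a_e}=NT\varsigma_N\{R^\pm(\tau')-\tau'\}+\op(n).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a congruence.} Let $S=I\cup J$ be a nonempty set of $k$ individuals and $l$ periods that excludes
period $T$. Let $\vartheta_S\ne0$ be the coefficient vector, with zero slope, of the array
$\ind(i\in I)-\ind(t\in J)$. The entries of this array sum to $m_S=kT-lN$, so $L_1'\vartheta_S=\pm m_S/(NT)$. Put
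$\chi(s)=\lfloor s\rfloor+\frac12-s$, which has period one and is odd off the integers. Define the deterministic
number
\[
\chi_S=\lim_{\epsilon\downarrow0}\chi(\tau'm_S+\vartheta_S'L^\epsilon).
\]
The argument of $\chi$ is not an integer for small $\epsilon>0$. With $M=M_{kl}$,
\begin{equation}\label{eq:mchi}
m_S\chi_S=\Xi_{kl}:=
\begin{cases}
M(\lfloor\tau'M\rfloor+\frac12-\tau'M)&\text{for an upper rule},\\
M(\lceil\tau'M\rceil-\frac12-\tau'M)&\text{for a lower rule}.
\end{cases}
\end{equation}
For a vertex $j$, let $\sg(j)=1$ if $j$ is an individual and $\sg(j)=-1$ if it is a period. Suppose that $e$ is the
only cell of $\widehat h$ with exactly one end in $S$, and call that end $j$. Multiply \eqref{eq:kkt} by
$\vartheta_S'$. Only cells with exactly one end in $S$ contribute, and all of them except $e$ have
$\phi^\epsilon\in\{0,1\}$. Hence $\sg(j)\phi_e^\epsilon\equiv\tau'm_S+\vartheta_S'L^\epsilon\pmod1$. Letting
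$\epsilon\downarrow0$ gives
\begin{equation}\label{eq:bridge}
\tfrac12-\phi_e=\sg(j)\chi_S .
\end{equation}

\emph{Step 2: a random map.} Let $\mathbb M$ be the law under which every vertex other than period $T$
independently chooses a parent. An individual chooses a uniform period, and a period chooses individual $i$ with
probability $a_i/A$. A spanning tree $\tree$, directed towards period $T$, is one such map, and
\[
\mathbb M(\tree)=T^{-N}A^{-(T-1)}\prod_{e\in\tree}a_e\Big/\prod_ia_i=\mathbb Q(\tree)/T .
\]
Let $e(j)$ be the edge from $j$ to its parent. Let $S_j$ consist of $j$ and all vertices whose chain of parents
reaches $j$. Fix an integer $k_0$, and call $j$ \emph{small} if $\#S_j\le k_0$ and the parent of $j$ is not in
$S_j$. Define
\[
U_0=\sum_j\frac1{a_{e(j)}},\qquad U_1=\sum_{j\text{ small}}\frac1{a_{e(j)}},\qquad
U_2=\sum_{j\text{ small}}\frac{\sg(j)\chi_{S_j}}{a_{e(j)}}.
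\]
Changing the parent of a vertex $j'$ can alter $S_j$ only if $j$ is on the old or the new chain of parents of $j'$.
If $j\ne j'$ is first reached after more than $k_0$ steps along either chain, then $\#S_j>k_0$ under both maps. So
at most $2k_0+1$ terms of each sum change. By the bounded-differences inequality \citep{mcd}, for each fixed $s>0$,
\[
\mathbb M\Bigl(\max_{r=0,1,2}|U_r-\E_{\mathbb M}U_r|>sn\Bigr)\le6\exp(-cs^2n/k_0^2).
\]
Sum Lemma~\ref{lem:tree} over the trees in this event. It follows that
\begin{equation}\label{eq:lln}
U_r(\tree)=\E_{\mathbb M}U_r+\op(n),\quad r=0,1,2,\quad\text{uniformly over spanning trees }\tree\subset\widehat h .
\end{equation}

\emph{Step 3: expectations.} In this step constants may depend on $k_0$. Directly,
$\E_{\mathbb M}U_0=N\varsigma_N+(T-1)/\bar a_N$. Let $j\in S=I\cup J$ with $k+l\le k_0$. The event that $j$ is small
and $S_j=S$ is the intersection of three independent events.
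\begin{enumerate}[label=(\roman*)]
\item The other vertices of $S$ form a tree directed towards $j$. Put $W_S=T^{-k}A^{-l}l^{k-1}a_I^{l-1}$. By
\eqref{eq:count}, the probability is $Ta_jW_S$ if $j$ is an individual and $AW_S$ if it is a period.
\item No vertex outside $S$ has its parent in $S$. The probability is
$(1-l/T)^{N-k}(1-a_I/A)^{T-1-l}=\exp(-\kappa_Nl-Ta_I/A)+O(n^{-1})$.
\item The parent of $j$ is outside $S$. The expectation of $1/a_{e(j)}$ times the indicator of this event is
$(1-l/T)/a_j$ for an individual and $(N-k)/A$ for a period.
\end{enumerate}
Up to a factor $1+O(n^{-1})$, the product is $W_S\exp(-\kappa_Nl-Ta_I/A)$ multiplied by $T$ for an individual and by
$N$ for a period. We have $Ta_I/A=\sum_{i\in I}\lambda_i$, and drawing $k$ individuals with rather than without
replacement changes the average by $O(n^{-1})$. Summing over the sets $S$ of size $(k,l)$ therefore gives
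\[
\sum_SW_S\exp(-\kappa_Nl-Ta_I/A)=(T/A)\,\nu_{kl}+O(n^{-1}).
\]
Summing also over $j\in S$, and using \eqref{eq:mchi},
\[
\E_{\mathbb M}U_1=\frac TA\sum_{k+l\le k_0}\nu_{kl}(kT+lN)+O(1),\qquad
\E_{\mathbb M}U_2=\frac TA\sum_{k+l\le k_0}\nu_{kl}\,\Xi_{kl}+O(1).
\]
By Lemma~\ref{lem:branch}, the first expression without truncation equals $N\varsigma_N+T/\bar a_N$. Since
$(T/A)\nu_{kl}M_{kl}^2=NT\varsigma_N\pi_{kl}$, the second without truncation equals
$NT\varsigma_N\{R^\pm(\tau')-\tau'\}$. Also $|\Xi_{kl}|\le kT+lN$. By the same lemma, both truncation errors are at
most $n\,\epsilon(k_0)$, where $\epsilon(k_0)$ does not depend on $N$ and $T$ and tends to zero as $k_0\to\infty$.

\emph{Step 4: conclusion.} Take a spanning tree $\tree\subset\widehat h$. The first claim follows from
\eqref{eq:lln} for $U_0$, since $\widehat h\setminus\tree$ has $p$ cells. The edge $e(j)$ is the only edge of $\tree$
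that leaves $S_j$. Thus \eqref{eq:bridge} applies to it unless $S_j$ contains an end of a cell of
$\widehat h\setminus\tree$. Each vertex belongs to $S_j$ for at most $k_0$ small $j$, so at most $2pk_0$ small
vertices are excluded. Hence
\[
\Bigl|\sum_{e\in\widehat h}\frac{\frac12-\phi_e}{a_e}-U_2(\tree)\Bigr|\le\tfrac12\{U_0(\tree)-U_1(\tree)\}+Ck_0
\le n\,\epsilon(k_0)+\op(n).
\]
Let $n\to\infty$ and then $k_0\to\infty$.
\end{proof}

\subsection{Completion of the proof}\label{app:finish}

Apply Lemma~\ref{lem:expand} with $w_i=1$, write $1-\tau-\phi_e=(\frac12-\tau)+(\frac12-\phi_e)$, and insert
Lemma~\ref{lem:dual}. This gives \eqref{eq:main}. At $\tau'=\tau$, both $\widehat\beta^+$ and $\widehat\beta^-$
satisfy \eqref{eq:slope}. Subtracting the two expansions gives \eqref{eq:width}.

After substitution of \eqref{eq:slope}, the leading random term of $\widehat\theta^\pm$ is
\[
\frac1{NT}\sum_e\bigl(a_e^{-1}-\bar\mu_N'H_N^{-1}z_e\bigr)\psi_e .
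\]
It has variance $\Sigma_N/(NT)$, and its summands are independent, bounded and centred. Since
$\E_i[f_i(0\mid x)z]=0$, the Cauchy--Schwarz inequality gives, for every scalar $w$ and vector $b$,
\begin{equation}\label{eq:varlow}
w^2=\bigl\{\E_i[f_i(0\mid x)(w/a_i-b'z)]\bigr\}^2\le C_0^2\,\E_i(w/a_i-b'z)^2 .
\end{equation}
So $\Sigma_N$ is bounded away from zero, and the Lindeberg--Feller theorem gives \eqref{eq:clt}. \qed

\section{Auxiliary results}\label{app:aux}

The first two lemmas concern QR at any level $\tau'\in(0,1)$ with an arbitrary fixed design matrix $Z$ of full
column rank $m$.

\subsection{Lexicographic minimisers}

The next lemma is a version of the perturbation method of \citet{dow}.

\begin{lemma}\label{lem:lex}
Let $L_1,L_2,\ldots$ be a finite list that spans $\R^m$, and let $\widehat\vartheta(y)$ be the minimiser that it
selects. There is $\epsilon_0>0$, not depending on $y$, such that for $0<\epsilon\le\epsilon_0$ the point
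$\widehat\vartheta(y)$ is the unique minimiser of
\[
Q_\epsilon(\vartheta)=\sum_e\rho_{\tau'}(y_e-Z_e'\vartheta)-\vartheta'L^\epsilon,\qquad
L^\epsilon=\sum_j\epsilon^jL_j .
\]
In particular, the subgradient condition \eqref{eq:kkt} holds. The map $\widehat\vartheta$ is Lipschitz. For $y$
outside a finite union of hyperplanes, the set $h$ of zero residuals has $m$ elements, $Z_h$ is invertible, and $h$
is constant near $y$.
\end{lemma}

\begin{proof}
The hyperplanes orthogonal to the $Z_e$ cut $\R^m$ into finitely many polyhedral cones. Choose finitely many nonzero
generators for each cone. At any point, the directional derivative of $Q_\epsilon$ is linear on each cone. Along a
generator it is a nonconstant polynomial in $\epsilon$ that depends on $(y,\vartheta)$ only through the signs of the
residuals. There are finitely many such polynomials. Choose $\epsilon_0$ so that none vanishes on $(0,\epsilon_0]$
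and $Q_{\epsilon_0}$ is coercive.

At a minimiser of $Q_{\epsilon_0}$, the derivative along every generator is then positive for every
$\epsilon\in(0,\epsilon_0]$. So this point is the unique minimiser of each $Q_\epsilon$. Letting
$\epsilon\downarrow0$ and comparing successive powers of $\epsilon$ identifies it as $\widehat\vartheta(y)$.

The rows with zero residual span $\R^m$, since otherwise $Q_\epsilon$ would be affine on a segment through its
unique minimiser. Thus $\widehat\vartheta(y)$ is always one of the finitely many vectors $Z_h^{-1}y_h$. It is
therefore locally bounded, and it is continuous by uniqueness. A continuous selection from finitely many linear
maps is Lipschitz. Outside a finite union of hyperplanes, no $m+1$ responses can be interpolated, so $\#h=m$. Nonzero
residuals stay nonzero near $y$, so $h$ is locally constant.
\end{proof}

\subsection{An exact orthogonality identity}

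The following argument is an integration by parts in the spirit of the second-order Stein identity of \citet{bz}.
It uses the local structure of the QR fit that underlies the divergence formula of \citet{llz}.

\begin{lemma}\label{lem:orth}
Let the $y_e$ be independent with absolutely continuous distribution functions $F_e$, and let
$\widehat u=Z\widehat\vartheta(y)$. Put
\[
\eta_e=F_e(\widehat u_e)-\ind(y_e<\widehat u_e)-\{1-F_e(\widehat u_e)\}\ind(y_e=\widehat u_e)
-\{F_e(0)-\ind(y_e\le0)\}.
\]
Then $\E[\eta_e\eta_{e'}]=0$ for all $e\ne e'$.
\end{lemma}

\begin{proof}
The expectation is continuous under $L^1$ convergence of the densities. We may therefore assume that they are
continuous with compact support. The function
$\Psi_e(s,u)=F_e(s)F_e(u)-\min\{F_e(s),F_e(u)\}$ is then Lipschitz, and it vanishes for all $u$ when $|s|$ is large.
By Lemma~\ref{lem:lex},
\[
V_e(y)=\Psi_e\{y_e,\widehat u_e(y)\}-\Psi_e(y_e,0)
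\]
is Lipschitz, and it vanishes when $|y_e|$ is large. Write $\partial_e=\partial/\partial y_e$.

Near almost every $y$, we have $\widehat u=ZZ_h^{-1}y_h$ for a fixed $h$. If $e\notin h$, then $\widehat u$ does not
depend on $y_e$ there. If $e\in h$, then $\Psi_e(y_e,\widehat u_e)=F_e(y_e)^2-F_e(y_e)$. In both cases
$\partial_eV_e=F_e'(y_e)\eta_e$. Moreover, $\partial_{e'}V_e\ne0$ requires $e'\in h$ and $e\notin h$, whereas
$\partial_eV_{e'}\ne0$ requires the reverse. Hence $\partial_{e'}V_e\,\partial_eV_{e'}=0$, and almost everywhere
\[
F_e'(y_e)F_{e'}'(y_{e'})\,\eta_e\eta_{e'}=\partial_eV_e\,\partial_{e'}V_{e'}-\partial_{e'}V_e\,\partial_eV_{e'} .
\]
Fix the other coordinates. The right side has integral zero over $(y_e,y_{e'})\in\R^2$. Indeed, for smooth $V_e$
and $V_{e'}$ it equals $\partial_e(V_e\partial_{e'}V_{e'})-\partial_{e'}(V_e\partial_eV_{e'})$, and both products have
compact support in the plane. The Lipschitz case follows by mollification and dominated convergence. Integrating
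over the other coordinates proves the claim.
\end{proof}

\subsection{The weights}

\begin{lemma}\label{lem:branch}
For all $N$ and $T$,
\[
\sum_{k,l}l\,\nu_{kl}=1,\qquad
\sum_{k,l}k\,\nu_{kl}=\sum_{k,l}(k-\kappa_Nl)^2\nu_{kl}=\kappa_N^2\bar a_N\varsigma_N .
\]
Under A2 and A4, $\sum_{k+l>k_0}(k+l)\nu_{kl}\to0$ as $k_0\to\infty$, uniformly in $N$ and $T$.
\end{lemma}

\begin{proof}
Write $\kappa$ for $\kappa_N$, and use a bar for averages over $i$. Then $\kappa\bar\lambda=1$ and
$\kappa\overline{\lambda^{-1}}=\kappa^2\bar a_N\varsigma_N$. Consider the following branching process. A period has a
Poisson$(\kappa)$ number of individuals as children, with independent uniform labels. An individual with label $i$
has a Poisson$(\lambda_i)$ number of periods as children.

The periods form a Galton--Watson process whose offspring law is a Poisson mixture with mean one. By Jensen's
inequality its generating function is at least $\ee^{s-1}$. Its probability of surviving $j$ generations is
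therefore at most that of the Poisson$(1)$ process, which tends to zero. The expected size of the first $j$
generations is at most $Cj$. So the total population is finite, and it is tight uniformly in $N$, $T$ and the
ancestor.

Start from $j$ periods, and let $l\ge1$. By the cycle lemma \citep{dwass}, the total population has $k$ individuals
and $l$ periods with $j/l$ times the probability that $l$ independent periods have $k$ children and $l-j$
grandchildren in all. This is
\[
\frac jl\,\frac{(\kappa l)^k\ee^{-\kappa l}}{k!}\,\E\frac{\Lambda_k^{l-j}\ee^{-\Lambda_k}}{(l-j)!},\qquad j\le l .
\]
Let $P_0$ be the law of the population size $(k,l)$, ancestor included, when the ancestor is a period. Let $P_i$ be
the law when it is an individual with label $i$. Taking $j=1$ gives $P_0$. Averaging over a Poisson$(\lambda_i)$
value of $j$ gives, for $k\ge1$,
\[
P_i(k,l)=\lambda_i\frac{(\kappa l)^{k-1}\ee^{-\kappa l}}{(k-1)!\,l!}\,
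\E\bigl[(\lambda_i+\Lambda_{k-1})^{l-1}\ee^{-\lambda_i-\Lambda_{k-1}}\bigr],
\]
which also holds for $l=0$. Thus
\begin{equation}\label{eq:laws}
l\,\nu_{kl}=P_0(k,l),\qquad k\,\nu_{kl}=\frac\kappa N\sum_i\frac{P_i(k,l)}{\lambda_i}.
\end{equation}
This proves the formulas for $\sum l\nu_{kl}$ and $\sum k\nu_{kl}$, and the tail bound.

For the remaining identity, fix $N$ and $T$. Let $\Phi_0(s)=1+\Delta$ and $\Phi_i(s)$ be the characteristic
functions of $Y_{kl}=k-\kappa l$ under $P_0$ and $P_i$. The branching property gives
\[
\Phi_i=\exp(\ii s+\lambda_i\Delta),\qquad
1+\Delta=\exp\Bigl\{-\ii\kappa s+\frac\kappa N\sum_{i=1}^N(\Phi_i-1)\Bigr\}.
\]
As $s\to0$, we have $\Delta\to0$. Take logarithms in the second equation and expand. The linear terms cancel because
$\kappa\bar\lambda=1$, which leaves
\[
\bigl(1+\kappa\overline{\lambda^2}\bigr)\Delta^2=O(s^2+|s||\Delta|+|\Delta|^3).
\]
Hence $\Delta=O(s)$. By \eqref{eq:laws},
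\[
\sum_{k,l}\nu_{kl}Y_{kl}\,\ee^{\ii sY_{kl}}=\frac\kappa N\sum_{i=1}^N\frac{\Phi_i}{\lambda_i}-\kappa\Phi_0
=\kappa\overline{\lambda^{-1}}(1+\ii s)-\kappa+O(s^2).
\]
The series converges uniformly, so we may integrate its imaginary part. This gives
\[
\sum_{k,l}\nu_{kl}\{1-\cos(sY_{kl})\}=\tfrac12\kappa\overline{\lambda^{-1}}\,s^2+O(|s|^3).
\]
Divide by $s^2/2$ and let $s\to0$. Fatou's lemma shows that $\sum\nu_{kl}Y_{kl}^2$ is finite, and dominated
convergence then shows that it equals $\kappa\overline{\lambda^{-1}}$.
\end{proof}

\section{Proofs of the remaining results}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:stair}]
Let $\widehat Q^\pm$ be the mean fitted value under the upper and lower rules, so that $\widehat Q=\widehat Q^+$.
Since $\bar x_{\cdot\cdot}-\bar\mu_N=\Op(n^{-1})$ and $\widehat\beta^\pm\to_p\beta_0$, \eqref{eq:main} gives
\begin{equation}\label{eq:incr}
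\widehat Q^\pm(\tau')-\widehat Q(\tau)=\varsigma_N\{R^\pm(\tau')-R^+(\tau)\}+\op(n^{-1})
\end{equation}
along every deterministic sequence $\tau'=\tau+O(n^{-1})$. We have
$\rho_{\tau_2}(u)-\rho_{\tau_1}(u)=(\tau_2-\tau_1)u$. Adding the optimality inequalities at two levels
$\tau_1<\tau_2$ therefore shows that the mean fitted value is nondecreasing in the level, whichever minimisers are
chosen. This observation is due to \citet{bk}.

The function $R^+$ is nondecreasing and right-continuous with left limits $R^-$, and it increases by $O(n^{-1})$
over the window. Given $\epsilon>0$, we can thus partition the window by a bounded number of deterministic points
$\tau_j$ with $R^-(\tau_{j+1})-R^+(\tau_j)\le\epsilon/n$. For $\tau_j<\tau'<\tau_{j+1}$, we have
$\widehat Q^+(\tau_j)\le\widehat Q(\tau')\le\widehat Q^-(\tau_{j+1})$. Applying \eqref{eq:incr} at the $\tau_j$
proves the uniform claim.

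If $N=T$ and $a_i=a$, then $\Lambda_k=k$, $M_{kl}=N|k-l|$, and $\tau_NM_{kl}$ is an integer. This gives
\eqref{eq:Gamma}. The series for $\Gamma$ is a locally uniformly convergent sum of the step functions
$\lfloor js\rfloor/j$. Each $j\ge1$ has positive weight, and the weights sum to one by Lemma~\ref{lem:branch}. The
stated properties follow.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:ls}]
Mark the least-squares selection by $\mathrm{LS}$. By \eqref{eq:slope},
$\widehat b^{\mathrm{LS}}-\widehat b^\pm=\op(n^{-1})$ and $\widehat b^{\mathrm{LS}}=\Op(n^{-1})$. Lemma~2 of CGWW
states that every additive fit to $\varepsilon+u$ is within $\Op(n^{5/12})$ of $\widetilde v$ in Euclidean norm,
uniformly over $\norm u_\infty\le C/n$. So \eqref{eq:first} holds for this selection too. Since
$\norm{\Pi_0(\varepsilon-m\ind)}_2=\Op(\sqrt n)$ and $X'\varepsilon=\Op(n^2)$,
\[
0\le\norm{\varepsilon-\widehat u^\pm}_2^2-\norm{\varepsilon-\widehat u^{\mathrm{LS}}}_2^2
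=2mNT(\widehat\theta^{\mathrm{LS}}-\widehat\theta^\pm)+\op(n).
\]
Choose the sign of $m$, and use $\widehat\theta^-\le\widehat\theta^{\mathrm{LS}}\le\widehat\theta^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feasible}]
The dual values of individual $i$ sum to $\tau T$. Hence
\[
\sum_{t:(i,t)\in\widehat h}(1-\tau-\phi_{it})=T_i^-+(1-\tau)T_i^0-\tau T .
\]
This quantity is at most $T_i^0$ in absolute value, and $\sum_iT_i^0=d+p=O(n)$. By \eqref{eq:plug}, replacing the
estimated coefficients in \eqref{eq:corr} by their targets therefore changes $\widetilde\theta_w$ by
$\op(n^{-1})$. Put $\mu_w=N^{-1}\sum_iw_i\mu_i$. Lemma~\ref{lem:expand} and \eqref{eq:slope} give
\[
\widetilde\theta_w-\theta_w=\frac1{NT}\sum_{i,t}\Bigl(\frac{w_i}{a_i}-\mu_w'H_N^{-1}z_{it}\Bigr)\psi_{it}
+\op(n^{-1}).
\]
Let $\Sigma_w/(NT)$ be the variance of the leading term. By \eqref{eq:varlow}, $\Sigma_w$ is bounded away from zero.
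By \eqref{eq:plug} and the law of large numbers, $\widehat\Sigma_w-\Sigma_w\to_p0$. The Lindeberg--Feller theorem
and Slutsky's theorem complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spj}]
Apply Theorem~\ref{thm:main} to the five panels. For the two halves of the individuals, apply it to the transposed
table, as the iid assumption permits. All four half panels then have $N$ rows and $N/2$ columns. The true grand
intercepts of two complementary halves average to $\theta_0$. The leading random terms combine to
$(aN^2)^{-1}\sum_e\psi_e$, which has variance $3/(16a^2N^2)$. Here $B_N^\theta=D_N^\theta$, so the smooth biases
combine to $(3\cdot2-3-3)B_N^\theta/N=0$.

Let $\chi_0$ equal $\chi$ off the integers and zero on them. The arithmetic bias of a midpoint is
$a^{-1}\sum\pi_{kl}\chi_0(\tau M_{kl})/M_{kl}$. In the full panel, $\tau M_{kl}=N|k-l|/4$ is a multiple of $1/2$, so
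this bias is zero. In a half panel, $M_{kl}=jN/2$ with $j=|k-2l|$, and $\tau M_{kl}\equiv j/4\pmod1$. The weights
$\pi_{kl}$ do not depend on $N$, and $\pi_{10}=\ee^{-1/2}$. The value $\chi_0(j/4)$ is $1/4$ for $j\equiv1$ and
$-1/4$ for $j\equiv3$ modulo $4$, and it is zero for even $j$. The jackknife subtracts this bias twice, so its bias
is $-b_*/(aN)$ with
\[
b_*=4\sum_{k,l}\pi_{kl}\frac{\chi_0(|k-2l|/4)}{|k-2l|}\ge\ee^{-1/2}-\frac{1-\ee^{-1/2}}3>0.47 .
\]
The standardised bias exceeds $0.47/\sqrt{3/16}>1.085$ in absolute value. The limiting coverage is therefore below
$\Pp\{\mathcal N(0,1)\le0.875\}<0.81$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Aldous(1991)]{aldous}
\textsc{Aldous, D.} (1991): ``Asymptotic Fringe Distributions for General Families of Random Trees,''
\emph{Annals of Applied Probability}, 1, 228--266.

\bibitem[Arellano et~al.(2026)]{ahw}
\textsc{Arellano, M., A.~Higgins, and M.~Weidner} (2026): ``Quantile Methods in Large Panels with Fixed Effects,''
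arXiv:2610.38665.

\bibitem[Armstrong and Frome(1976)]{af}
\textsc{Armstrong, R.~D. and E.~L. Frome} (1976): ``Least Absolute Value Estimators for One-Way and Two-Way
Tables,'' Research Report CCS 266, Center for Cybernetic Studies, University of Texas.

\bibitem[Barvinok and Hartigan(2013)]{bh}
\textsc{Barvinok, A. and J.~A. Hartigan} (2013): ``The Number of Graphs and a Random Graph with a Given Degree
Sequence,'' \emph{Random Structures and Algorithms}, 42, 301--348.

\bibitem[Bassett and Koenker(1982)]{bk}
\textsc{Bassett, G. and R.~Koenker} (1982): ``An Empirical Quantile Function for Linear Models with iid Errors,''
\emph{Journal of the American Statistical Association}, 77, 407--415.

\bibitem[Bell and Frieze(2026)]{bf}
\textsc{Bell, T. and A.~M. Frieze} (2026): ``Solving a Random Asymmetric TSP Exactly in Quasi-Polynomial Time
w.h.p.,'' arXiv:2308.02946, version of July 2026.

\bibitem[Bellec and Zhang(2021)]{bz}
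\textsc{Bellec, P.~C. and C.-H. Zhang} (2021): ``Second-Order Stein: SURE for SURE and Other Applications in
High-Dimensional Inference,'' \emph{Annals of Statistics}, 49, 1864--1903.

\bibitem[Canfield and McKay(2005)]{cm}
\textsc{Canfield, E.~R. and B.~D. McKay} (2005): ``Asymptotic Enumeration of Dense 0--1 Matrices with Equal Row
Sums and Equal Column Sums,'' \emph{Electronic Journal of Combinatorics}, 12, R29.

\bibitem[Caracciolo et~al.(2026)]{css}
\textsc{Caracciolo, S., G.~Sicuro, and A.~Sportiello} (2026): ``Spanning Trees in the Assignment Problem: Two
Theorems and Two Conjectures,'' arXiv:2608.22308.

\bibitem[Chiang et~al.(2026)]{cgww}
\textsc{Chiang, H.~D., A.~F. Galvao, C.-M. Wei, and W.~B. Wu} (2026): ``Two-Way Fixed-Effects Panel Quantile
Regression,'' arXiv:2611.35144.

\bibitem[Chiang and Wu(2026)]{cw}
\textsc{Chiang, H.~D. and W.~B. Wu} (2026): ``Bias Correction and Inference for Panel Quantile Regression,''
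arXiv:2610.36443.

\bibitem[Dantzig et~al.(1955)]{dow}
\textsc{Dantzig, G.~B., A.~Orden, and P.~Wolfe} (1955): ``The Generalized Simplex Method for Minimizing a Linear
Form under Linear Inequality Restraints,'' \emph{Pacific Journal of Mathematics}, 5, 183--195.

\bibitem[Davenport(1937)]{davenport}
\textsc{Davenport, H.} (1937): ``On Some Infinite Series Involving Arithmetical Functions,'' \emph{Quarterly
Journal of Mathematics}, 8, 8--13.

\bibitem[Dhaene and Jochmans(2015)]{dj}
\textsc{Dhaene, G. and K.~Jochmans} (2015): ``Split-Panel Jackknife Estimation of Fixed-Effect Models,''
\emph{Review of Economic Studies}, 82, 991--1030.

\bibitem[Dwass(1969)]{dwass}
\textsc{Dwass, M.} (1969): ``The Total Progeny in a Branching Process and a Related Random Walk,'' \emph{Journal of
Applied Probability}, 6, 682--686.

\bibitem[Fern\'andez-Val and Weidner(2016)]{fvw}
\textsc{Fern\'andez-Val, I. and M.~Weidner} (2016): ``Individual and Time Effects in Nonlinear Panel Models with
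Large $N$, $T$,'' \emph{Journal of Econometrics}, 192, 291--312.

\bibitem[Franguridi et~al.(2021)]{fgw}
\textsc{Franguridi, G., B.~Gafarov, and K.~W\"uthrich} (2021): ``Conditional Quantile Estimators: A Small Sample
Theory,'' arXiv:2011.03073.

\bibitem[Galvao et~al.(2020)]{ggv}
\textsc{Galvao, A.~F., J.~Gu, and S.~Volgushev} (2020): ``On the Unbiased Asymptotic Normality of Quantile
Regression with Fixed Effects,'' \emph{Journal of Econometrics}, 218, 178--215.

\bibitem[Galvao and Kato(2016)]{gk}
\textsc{Galvao, A.~F. and K.~Kato} (2016): ``Smoothed Quantile Regression for Panel Data,'' \emph{Journal of
Econometrics}, 193, 92--112.

\bibitem[Grimmett(1980)]{grimmett}
\textsc{Grimmett, G.~R.} (1980): ``Random Labelled Trees and Their Branching Networks,'' \emph{Journal of the
Australian Mathematical Society, Series A}, 30, 229--237.

\bibitem[Hahn and Newey(2004)]{hn}
\textsc{Hahn, J. and W.~Newey} (2004): ``Jackknife and Analytical Bias Reduction for Nonlinear Panel Models,''
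\emph{Econometrica}, 72, 1295--1319.

\bibitem[Jure\v{c}kov\'a et~al.(2020)]{jps}
\textsc{Jure\v{c}kov\'a, J., J.~Picek, and M.~Schindler} (2020): ``Empirical Regression Quantile Processes,''
\emph{Applications of Mathematics}, 65, 257--269.

\bibitem[Kato et~al.(2012)]{kato}
\textsc{Kato, K., A.~F. Galvao, and G.~V. Montes-Rojas} (2012): ``Asymptotics for Panel Quantile Regression Models
with Individual Effects,'' \emph{Journal of Econometrics}, 170, 76--91.

\bibitem[Knight(2008)]{knight}
\textsc{Knight, K.} (2008): ``Asymptotics of the Regression Quantile Basic Solution under Misspecification,''
\emph{Applications of Mathematics}, 53, 223--234.

\bibitem[Koenker(2004)]{koenker}
\textsc{Koenker, R.} (2004): ``Quantile Regression for Longitudinal Data,'' \emph{Journal of Multivariate
Analysis}, 91, 74--89.

\bibitem[Koenker and Bassett(1978)]{kb}
\textsc{Koenker, R. and G.~Bassett} (1978): ``Regression Quantiles,'' \emph{Econometrica}, 46, 33--50.

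\bibitem[Ledoux and Talagrand(1991)]{lt}
\textsc{Ledoux, M. and M.~Talagrand} (1991): \emph{Probability in Banach Spaces}, Berlin: Springer.

\bibitem[Li et~al.(2007)]{llz}
\textsc{Li, Y., Y.~Liu, and J.~Zhu} (2007): ``Quantile Regression in Reproducing Kernel Hilbert Spaces,''
\emph{Journal of the American Statistical Association}, 102, 255--268.

\bibitem[McDiarmid(1989)]{mcd}
\textsc{McDiarmid, C.} (1989): ``On the Method of Bounded Differences,'' in \emph{Surveys in Combinatorics},
Cambridge: Cambridge University Press, 148--188.

\bibitem[Portnoy(2012)]{portnoy}
\textsc{Portnoy, S.} (2012): ``Nearly Root-$n$ Approximation for Regression Quantile Processes,'' \emph{Annals of
Statistics}, 40, 1714--1736.

\end{thebibliography}
\end{document}
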